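# Private Federated Learning without Global Smoothness: Optimal Utility and the Gradient Descent Rate at Fixed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shulgin, Malinovsky, Khirirat and Richtárik proved that private federated learning converges with local steps and partial participation, without bounded gradients or heterogeneity. Their theorem needs globally smooth losses and accurately initialized client memories. At a fixed noise level, no tuning of it gives a gradient norm below order $K^{-1/4}$ after $K$ rounds. We introduce Fed-NoiseEC, which uses the same noisy messages, starts from zero memories, and attains the rate $K^{-1/2}$ of noiseless gradient descent. Its analysis also covers arbitrary locally smooth losses, with a different growth of curvature on every client. For every such collection of growth profiles, we determine the optimal utility under client-level differential privacy in high dimension, up to a universal constant. It is governed by the $\sqrt{d\log(1/\delta)}/\epsilon$ least regular clients.

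## 1 Introduction

In Federated Learning (FL), a server trains a model with clients that keep their data (McMahan et al., 2017). Their datasets differ, communication is costly, and only some clients answer in each round. Differential Privacy (DP) adds the requirement that messages be bounded and perturbed.

Bounding a message biases it, and most analyses avoid this bias by assuming bounded gradients or heterogeneity. Error Compensation (EC) removes these assumptions. Shulgin et al. (2025b) combined EC with local steps and partial participation in Fed-$\alpha$-NormEC. At a fixed noise level they derive the rate $K^{-1/6}$ for one local step and $K^{-1/8}$ for several.

Their theorem leaves three questions. Must the noise slow convergence forever? Is global smoothness needed, given that it already fails for matrix factorization and two-layer networks? Which properties of the clients determine the best private accuracy?

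### 1.1 Contributions

**• The gradient descent rate at any fixed noise level.** Under the assumptions of Shulgin et al. (2025b), Fed-NoiseEC converges at the rate $O(K^{-1/2})$ for every noise level, sampling probability $p>0$ and number of local steps. To our knowledge, the best previous rate with such messages is $K^{-1/4}$. Only sampled clients compute, and initialization uses the same noisy messages as training.

**• No global smoothness.** Theorem 1 needs only locally Lipschitz gradients and a lower bound on the global loss.

**• Matching lower bounds.** Theorem 2 shows that the resulting DP utility is optimal for every list of client smoothness profiles. It also shows that the exponent $1/4$ cannot be improved while $pK$ is small compared with the noise variance.

The first gain concerns long runs, in which the accumulated privacy loss is large. The last statement of the third item shows that this restriction is unavoidable. The optimal utility bound concerns strong privacy, $\epsilon\le1$.

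## 2 Related Works

**Error compensation with privacy.** Clip21 (Khirirat et al., 2023) combines clipping with EC. Its private variant stores noisy messages in the client memory and converges to a neighborhood. The methods of Shulgin et al. (2025a,b) and Islamov et al. (2025, 2026) keep the noise out of this memory. They assume global smoothness, and at fixed noise their bounds on the gradient norm decay no faster than $K^{-1/4}$. Islamov et al. also allow stochastic gradients, which we do not.

**Gradient differences and feedback.** We use the gradient differences and normalized steps of SPIDER (Fang et al., 2018). Private versions by Arora et al. (2023) and Murata and Suzuki (2023) reach the utility exponent $2/3$, but need globally bounded gradients. Our feedback term is a saturated form of the correction in DASHA (Tyurin and Richtárik, 2023). Correcting one's own earlier noise goes back to Schalkwijk and Kailath (1966), and Reshef and Levy (2025) use noise cancellation in convex private FL.

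**Weaker regularity.** Zhang et al. (2020) introduced $(L_0,L_1)$-smoothness. Koloskova et al. (2023) study clipping under this condition with bounded variance. Das et al. (2023) allow sample-dependent Lipschitz constants in private optimization, without a nonconvex lower bound.

**Private mean estimation.** Clipping at a rank of order $\sqrt d/\epsilon$ appears in Huang et al. (2021). Our lower bounds adapt the Huber-loss reduction of Arora et al. (2023), the group-privacy and Beta-prior fingerprinting arguments of Steinke and Ullman (2016, 2017), and the information bound of Barnes and Özgür (2021).

## 3 Preliminaries

**Notations.** Norms are Euclidean, $\mathcal B(D)=\{x:\|x-x^0\|\le D\}$, and $\operatorname{clip}_\beta$ is the projection onto the ball of radius $\beta$ around zero. A bar denotes an average over clients. The symbols $O$, $\gtrsim$ and $\Theta$ hide universal constants.

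For $v\in\mathbb R_+^M$ with sorted entries $v_{(1)}\ge\dots\ge v_{(M)}$, the mean of the largest $\nu$-fraction is
$$\operatorname{Top}_\nu(v)=\frac1\nu\int_0^\nu v_{(\lceil sM\rceil)}\,ds,\qquad 0<\nu\le1.$$
Put $\operatorname{Top}_\nu(v)=\bar v$ for $\nu>1$. This quantity is nonincreasing in $\nu$, and subadditive and continuous in $v$.

**Federated optimization problem.** We minimize $f=\frac1M\sum_{i=1}^Mf_i$ over $\mathbb R^d$, where $f_i=\frac1N\sum_{j=1}^Nf_{i,j}$.

**Local updates.** Client $i$ fixes minibatch losses $\phi_{i,0},\dots,\phi_{i,T-1}$ whose average is $f_i$. From $x_0=x$ it runs $x_{t+1}=x_t-\frac\gamma T\nabla\phi_{i,t}(x_t)$ and forms
$$g_i(x)=\frac{x-x_T}\gamma=\frac1T\sum_{t=0}^{T-1}\nabla\phi_{i,t}(x_t).$$
This covers local gradient descent ($\phi_{i,t}=f_i$) and any number of incremental gradient epochs.

**Assumption 1.** Each $\nabla\phi_{i,t}$ is locally Lipschitz, and $f(x^0)-\inf f\le F$ for some $F>0$.

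A *profile* of client $i$ is a number $G_i>0$ and a positive, continuous, nondecreasing function $L_i$ such that
$$\frac1T\sum_t\|\nabla\phi_{i,t}(x^0)\|\le G_i,\qquad\text{each }\nabla\phi_{i,t}\text{ is }L_i(D)\text{-Lipschitz on }\mathcal B(D)\text{ for all }D.$$
Under Assumption 1 every client has a profile. Our bounds use
$$V_i(D)=G_i+DL_i(D),\qquad \mathcal E(\nu)=\inf_{D>0}\Big\{\frac FD+\nu\operatorname{Top}_\nu(V(D))\Big\}.$$
Note that $\mathcal E(c\nu)\le c\,\mathcal E(\nu)$ for $c\ge1$.

**Communication model.** As in Shulgin et al. (2025b), each client joins the cohort $S^k$ of round $k$ independently with probability $p$. It then sends a vector of norm at most one plus fresh noise $z_i^k\sim\mathcal N(0,\frac{\sigma^2}dI)$. Set
$$\omega=\frac{1-p+\sigma^2}p.$$

**The guarantee for Fed-$\alpha$-NormEC.** Suppose that all $f_{i,j}$ are $L$-smooth and bounded below, and let $\Delta^{\inf}=\inf f-\frac1M\sum_i\inf f_i$. Theorem 1 of Shulgin et al. (2025b) bounds $\min_k\mathbb E\|\nabla f(x^k)\|$ by
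$$\frac{3F}{\eta(K+1)}+2R+2\beta\sqrt{\frac{2\omega(K+1)}M}+\frac{\eta L}2+\mathbb I_{T>1}\,8\gamma L\sqrt{2L\Delta^{\inf}}.\tag{1}$$
Here $R$ is the largest error of an initial client memory. The stepsize conditions imply $\eta\le\beta/(4L)$, and they force $\eta=0$ when $\Delta^{\inf}=0$. By the AM–GM inequality, every admissible tuning makes (1) at least a constant times
$$R+\sqrt{LF\Big(\frac1K+\sqrt{\frac\omega{MK}}\Big)}.\tag{2}$$

**Client-level differential privacy.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(\mathcal D)\in S)\le e^\epsilon\Pr(\mathcal M(\mathcal D')\in S)+\delta$ for all events $S$ and all $\mathcal D,\mathcal D'$ that differ in one client's data. We take $\epsilon,\delta\in(0,1]$ and write
$$\Lambda=\log\frac2\delta,\qquad\rho=\frac{\sqrt{d\Lambda}}{M\epsilon}.$$

## 4 Fed-NoiseEC

The method takes a radius $D$, a clipping level $C$ and a feedback gain $a\in[0,1]$. Put $\eta=D/(2K)$ and $\beta=C/K$.

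Rounds are numbered $k=1-K,\dots,K-1$. The first $K$ form a warm-up, with $x^k=x^0$ for $k\le0$. Client $i$ tracks the target
$$h_i^k=\min\{1,\,1+k/K\}\,g_i(x^k),$$
which rises linearly from $h_i^{-K}=0$ to $g_i(x^0)$. The memories start at $v_i^{-K}=\hat v^{-K}=0$. Round $k$ has four steps.

**1)** The server sends $x^k$ and $x^{k-1}$ to the cohort $S^k$.

**2)** Each client $i\in S^k$ computes
$$y_i^k=\operatorname{clip}_\beta\big(h_i^k-h_i^{k-1}\big)+\operatorname{clip}_\beta\big(a(h_i^{k-1}-v_i^{k-1})\big).$$

**3)** It transmits $\hat\Delta_i^k=\frac{y_i^k}{2\beta}+z_i^k$ and sets $v_i^k=v_i^{k-1}+\frac{2\beta}p\hat\Delta_i^k$. The other clients stay idle and keep their memories.

**4)** The server sets $\hat v^k=\hat v^{k-1}+\frac{2\beta}{pM}\sum_{i\in S^k}\hat\Delta_i^k$. If $k\ge0$, it takes the step $x^{k+1}=x^k-\eta\,\hat v^k/\|\hat v^k\|$, with $0/0=0$.

The output $\hat x$ is drawn uniformly from $x^0,\dots,x^{K-1}$.

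**Comparison to Fed-$\alpha$-NormEC.** There, the client memories ignore the noise, so the server memory drifts from their average like a random walk. This causes the third term of (1). Here $\hat v^k=\frac1M\sum_iv_i^k$ exactly. Each client knows the error it has caused and gradually corrects it. The server still needs only the sum of the messages.

## 5 Convergence Results

**Theorem 1.** *Let Assumption 1 hold, and choose $a$ and $\nu$ in one of two ways:*

*(i) $a=0$ and $\displaystyle\nu\ge\frac1K+\sqrt{\frac\omega{MK}}$;*

*(ii) $\displaystyle a=\frac1{80(1+\omega)\log(eM)}$ and $\displaystyle\nu\ge\frac1K+\frac{1+\omega}K\sqrt{\frac{\log(eM)}M}$, provided that $K\ge1+\omega$.*

*For any $D>0$, $C\ge\operatorname{Top}_\nu(V(D))$ and $\gamma\le D/(2C)$, Fed-NoiseEC satisfies*
$$\mathbb E\|\nabla f(\hat x)\|\le\frac{2F}D+163\,\nu C+\mathbb I_{T>1}\frac{2\gamma C^2}D.$$
*In particular, $C=\operatorname{Top}_\nu(V(D))$, $\gamma\le\min\{\nu,1\}D/(2C)$ and a near-optimal $D$ give $\mathbb E\|\nabla f(\hat x)\|=O(\mathcal E(\nu))$.*

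**Discussion on Theorem 1.** The left side is at least $\min_k\mathbb E\|\nabla f(x^k)\|$, the quantity bounded by (1). If the threshold for $\nu$ in (ii) is below the one in (i), then $K\ge1+\omega$ holds automatically. We can therefore always use
$$\nu_K=\frac1K+\min\Big\{\sqrt{\frac\omega{MK}},\ \frac{1+\omega}K\sqrt{\frac{\log(eM)}M}\Big\}.$$
The main difficulty in (ii) is that the feedback is itself clipped, and its bias does not average out over clients. Lemma 2 controls this bias through an exponential moment, uniformly in time, so no factor $\log K$ appears.

The corollaries below use the tuning at the end of Theorem 1.

### 5.1 Globally Smooth Losses

**Corollary 1.** *If all $f_{i,j}$ are $L$-smooth, then*
$$\mathbb E\|\nabla f(\hat x)\|=O\Big(\sqrt{LF\nu_K}+\nu_K\operatorname{Top}_{\nu_K}(G)\Big).$$
*In particular, with $\kappa=1+(1+\omega)\sqrt{\log(eM)/M}$,*
$$\mathbb E\|\nabla f(\hat x)\|=O\Big(\sqrt{\frac{\kappa LF}K}+\frac{\kappa\max_iG_i}K\Big).$$

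**Discussion on Corollary 1.** The term $\sqrt{LF\nu_K}$ never exceeds the second term of (2), and for large $K$ its exponent is twice as large. Heterogeneity enters only at order $1/K$. With zero memories and $T=1$, (1) instead contains the constant $2\max_i\|\nabla f_i(x^0)\|$.

The exponent $1/2$ is optimal in high dimension for methods that evaluate gradients at the broadcast points. This follows by giving all clients the hard function of Carmon et al. (2020).

### 5.2 Beyond Global Smoothness

For each fixed $D$, the second term in $\mathcal E(\nu)$ vanishes as $\nu\to0$. Hence the method converges on every problem satisfying Assumption 1, including networks with twice continuously differentiable activations and losses. Optimizing over $D$ gives the following orders for small $\nu$.

| Profile | Example | Bound on $\mathcal E(\nu)-\nu\operatorname{Top}_\nu(G)$ |
|---|---|---|
| constant $L_i$ with $\frac1M\sum_iL_i^q\le L^q$, $q\ge1$ | heavy-tailed features | $\sqrt{LF\nu^{1-1/q}}$ |
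| $L_i(D)=L(1+D)^{q-2}$, $q\ge2$ | polynomial losses of degree $q$ | $F^{1-1/q}(L\nu)^{1/q}$ |
| $L_i(D)=Le^{\ell D}$ | $(L_0,\ell)$-smooth losses | $\ell F/\log(1/\nu)$ |

### 5.3 Privacy and Utility

**Corollary 2.** *The following privacy guarantees hold for all data and all data-independent $D,C,\gamma$, even when the cohorts are public.*

*(a) Untrusted server. Let $K\ge\max\{\Lambda/p,\,1/(\sqrt M\rho)\}$ and $\sigma^2=80\,dpK\Lambda/\epsilon^2$. With either gain, the collection of all messages is $(\epsilon,\delta)$-DP. With the better gain, $\mathbb E\|\nabla f(\hat x)\|=O(\mathcal E(\sqrt M\rho))$.*

*(b) Trusted aggregation. Let $a=0$, $p\ge1/2$, $K\ge1/\rho$, $M\ge8\log(4K/\delta)$ and $\sigma^2=128\,dK\Lambda/(M\epsilon^2)$. The sequence of cohort sums is $(\epsilon,\delta)$-DP, and $\mathbb E\|\nabla f(\hat x)\|=O(\mathcal E(\rho))$.*

**Discussion on Corollary 2.** Part (b) extends to every $p$. The aggregator merges $\lceil1/p\rceil$ consecutive rounds into one and takes at most one reply per client. This raises the participation probability to at least $1-1/e$.

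For $L$-smooth losses, (b) gives $\sqrt{LF\rho}+\rho\operatorname{Top}_\rho(G)$. Corollary 1 of Shulgin et al. (2025b) gives $(pM)^{1/4}\sqrt{LF\rho}$, using secret cohorts and a data-dependent initialization that is not charged to the privacy budget. Our second term is the cost of private initialization, and Theorem 2 shows that it is necessary.

### 5.4 Lower Bounds

Fix $F$ and a list of profiles. Let $\mathcal F$ be the class of problems that have these profiles, with $\phi_{i,t}=f_i$, and satisfy Assumption 1. Returning $x^0$ uses no data and has gradient norm at most
$$\mathcal E_0=\min\Big\{\bar G,\ \inf_{D>0}\big[F/D+D\bar L(D)\big]\Big\}.$$
The second bound follows from the descent inequality for a step of length $D$ along $-\nabla f(x^0)$.

**Theorem 2.** *Every method in either class below has, on some problem in $\mathcal F$,*
$$\mathbb E\|\nabla f(\hat x)\|\gtrsim\min\{\mathcal E_0,\mathcal E(\nu)\}.$$

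*(a) All $(\epsilon,\delta)$-DP algorithms, with $\nu=\rho$. Here $\rho\le1$, $\delta\le M^{-2}$ and $d\ge4\cdot10^4\Lambda$.*

*(b) All $K$-round protocols in the communication model of Section 3, with $\nu=\min\{1,\sqrt{\sigma^2/(pMK)}\}$. Here the profiles are identical, $M\ge2$ and $pK\le\sigma^2/6144$. Local computation, client memory and server decoding are unrestricted.*

**Corollary 3.** *Under the conditions of Theorem 2(a), for every list of profiles,*
$$\inf_{(\epsilon,\delta)\text{-DP}}\ \sup_{\mathcal F}\ \mathbb E\|\nabla f(\hat x)\|=\Theta\big(\min\{\mathcal E_0,\mathcal E(\rho)\}\big).$$

**Discussion on Theorem 2.** Whenever learning can improve on $x^0$, the optimal utility is determined by the $\rho M=\sqrt{d\Lambda}/\epsilon$ largest values of $V_i$.

For $L_i\equiv L$ and $G_i\equiv\sqrt{LF}$, Step 2 of the proof gives the lower bound $\sqrt{LF\nu}$ with $L$-smooth losses that are bounded below. Thus, under the assumptions of (1), the rate $K^{-1/4}$ cannot be improved until $K$ is of order $\sigma^2/p$. For $\sigma\ge1$ this is, up to a factor $\log(eM)$, the point where option (ii) takes over.

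## 6 Conclusion

Letting clients correct their own noise restores the rate of gradient descent. A localized analysis removes global smoothness and gives the optimal private utility for all client profiles. We have not shown that the factor $\kappa$ is optimal. As in Shulgin et al. (2025b), the parameters depend on problem constants, and local steps need a shrinking stepsize and are not shown to speed up convergence.

## Appendix A. Useful Lemmas

The first lemma controls local updates.

**Lemma 1.** *Let $V_i(D)\le C$ and $\gamma\le D/(2C)$. On $\mathcal B(D/2)$, the map $g_i$ is $(2C/D)$-Lipschitz, $\|g_i\|\le C$, and $\|g_i-\nabla f_i\|\le\mathbb I_{T>1}\gamma C^2/D$.*

*Proof.* On $\mathcal B(D)$ we have $\|\nabla\phi_{i,t}\|\le\|\nabla\phi_{i,t}(x^0)\|+DL_i(D)$, and these bounds average over $t$ to at most $C$. By induction, all local iterates satisfy $\|x_t-x\|\le\gamma C\le D/2$. They therefore stay in $\mathcal B(D)$, and $\|g_i(x)\|\le C$.

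Since $L_i(D)\le C/D$, we get $\|g_i(x)-\nabla f_i(x)\|\le\gamma C^2/D$. This difference is zero when $T=1$. Finally, $\gamma L_i(D)\le1/2$, so two local trajectories satisfy $\|x_t-x_t'\|\le(1+\frac1{2T})^T\|x-x'\|\le2\|x-x'\|$. This gives the Lipschitz bound. ∎

The next lemma shows that the feedback rarely saturates.

**Lemma 2.** *Let $a$ be as in Theorem 1(ii). Starting from zero, let*
$$w^k=w^{k-1}-\operatorname{clip}_\beta(aw^{k-1})+n^k,\qquad n^k=\Big(\frac{\xi^k}p-1\Big)y^k+\frac{2\beta\xi^k}pz^k.$$
*Here $y^k$ is determined by the past and $\|y^k\|\le2\beta$, while $\xi^k\sim\mathrm{Bernoulli}(p)$ and $z^k\sim\mathcal N(0,\frac{\sigma^2}dI)$ are fresh and independent. Then, for all $k$,*
$$\mathbb E\big(\|w^k\|-\beta/a\big)_+\le\frac{55\beta(1+\omega)}M.$$

*Proof.* Put $\lambda=\frac1{40\beta(1+\omega)}$, $s=\lambda\beta/2\le\frac1{80}$ and $r=\beta/a$, so that $e^{\lambda r/2}=eM$. We use the potential $\Psi(w)=\cosh(\lambda\|w\|)$ of Pinelis (1994).

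**Step 1) Effect of the noise.** We have $\nabla^2\Psi\preceq\lambda^2\Psi I$ and $\Psi(w+tn)\le\Psi(w)e^{\lambda t\|n\|}$ for $t\ge0$. For centered $n$, Taylor's formula gives
$$\mathbb E\Psi(w+n)\le\Psi(w)\Big(1+\tfrac12\mathbb E\big[\lambda^2\|n\|^2e^{\lambda\|n\|}\big]\Big).$$
If $\xi^k=0$, then $\lambda\|n^k\|\le\frac1{20(1+\omega)}$. If $\xi^k=1$, write $\|z^k\|=\sigma Z$, where $Z^2$ is an average of $d$ independent $\chi_1^2$ variables. Since $1+\omega=(1+\sigma^2)/p$,
$$\lambda\|n^k\|\le\frac{1+\sigma Z}{20(1+\sigma^2)}\le\frac{\sqrt{1+Z^2}}{20\sqrt{1+\sigma^2}}.$$
By Jensen's inequality, $\mathbb E[(1+Z^2)e^{(1+Z^2)/20}]$ is at most its value for $d=1$, which is $e^{0.05}(0.9^{-1/2}+0.9^{-3/2})<3$. Adding the two cases,
$$\tfrac12\mathbb E\big[\lambda^2\|n^k\|^2e^{\lambda\|n^k\|}\,\big|\,\text{past}\big]\le\frac{2+3}{800(1+\omega)}=\frac s2.$$

**Step 2) Effect of the feedback.** Let $w'=w-\operatorname{clip}_\beta(aw)$. If $\|w\|\ge r/2$, then $\|w'\|\le\|w\|-\beta/2$, and we use the identity $\cosh(u-s)=e^{-s}\cosh u+e^{-u}\sinh s$. Otherwise $\Psi(w')\le\Psi(w)\le eM$. In both cases,
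$$\Psi(w')\le e^{-s}\Psi(w)+2s\,eM.$$

**Step 3) Conclusion.** The two steps give $\mathbb E\Psi(w^k)\le e^{-s/2}\mathbb E\Psi(w^{k-1})+2se^{s/2}eM$. Since $5e^{-s/2}+2se^{s/2}\le5$, induction yields $\mathbb E\Psi(w^k)\le5eM$. Using $u_+\le e^{u-1}$,
$$\mathbb E(\|w^k\|-r)_+\le\frac{2e^{-\lambda r}\,\mathbb E\Psi(w^k)}{e\lambda}\le\frac{10}{e^2\lambda M}\le\frac{55\beta(1+\omega)}M.\qquad∎$$

## Appendix B. Upper Bounds

### B.1 Proof of Theorem 1

All server iterates lie in $\mathcal B(D/2)$. Call client $i$ *regular* if $V_i(D)\le C$, and let $\mathcal I$ be the set of the other clients. Then
$$b:=\frac1M\sum_{i\in\mathcal I}V_i(D)\le\nu C.\tag{3}$$
Indeed, for $\nu\le1$ the condition $C\ge\operatorname{Top}_\nu(V(D))$ forces $|\mathcal I|<\nu M$, so $b\le\nu\operatorname{Top}_\nu(V(D))$. For $\nu>1$ we have $b\le\bar V(D)\le C$.

For the analysis, define $y_i^k$ for all clients, whether sampled or not. With $\xi_i^k=\mathbb I_{i\in S^k}$,
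$$v_i^k=v_i^{k-1}+y_i^k+n_i^k,\qquad n_i^k=\Big(\frac{\xi_i^k}p-1\Big)y_i^k+\frac{2\beta\xi_i^k}pz_i^k.$$
Given the past, the $n_i^k$ are centered and independent across clients. They are therefore pairwise orthogonal in $L^2$, and $\mathbb E\|n_i^k\|^2\le4\omega\beta^2$.

**Step 1) Regular clients.** Lemma 1 gives $\|h_i^k-h_i^{k-1}\|\le C/K=\beta$, both during and after the warm-up. So the first clipping is inactive, and $w_i^k=v_i^k-h_i^k$ satisfies
$$w_i^k=w_i^{k-1}-\operatorname{clip}_\beta(aw_i^{k-1})+n_i^k,\qquad w_i^{-K}=0.\tag{4}$$

**Step 2) The other clients.** For $i\in\mathcal I$ we have $\|\sum_{l\le k}y_i^l\|\le4K\beta\le4V_i(D)$ and $\|\nabla f_i(x^k)\|\le V_i(D)$. Together with Lemma 1, this gives, for $k\ge0$,
$$\|\hat v^k-\nabla f(x^k)\|\le\|e^k\|+5b+\mathbb I_{T>1}\frac{\gamma C^2}D,\qquad e^k=\frac1M\sum_{i\notin\mathcal I}w_i^k+\frac1M\sum_{i\in\mathcal I}\sum_{l\le k}n_i^l.\tag{5}$$

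**Step 3) Bound $\mathbb E\|e^k\|$.** In case (i), $e^k=\frac1M\sum_i\sum_{l\le k}n_i^l$. Orthogonality gives $\mathbb E\|e^k\|\le C\sqrt{8\omega/(MK)}$.

In case (ii), put $r_i^k=w_i^k-\operatorname{clip}_{\beta/a}(w_i^k)$, whose norm is $(\|w_i^k\|-\beta/a)_+$. Unrolling (4),
$$w_i^k=\sum_{l\le k}(1-a)^{k-l}\big(n_i^l+a\,r_i^{l-1}\big).$$
We apply orthogonality to the $n_i^l$ and Lemma 2 to the $r_i^{l-1}$:
$$\mathbb E\Big\|\frac1M\sum_{i\notin\mathcal I}w_i^k\Big\|\le\sqrt{\frac{4\omega\beta^2}{Ma}}+\frac{55\beta(1+\omega)}M\le73\,C\,\frac{1+\omega}K\sqrt{\frac{\log(eM)}M}.$$
Since $K\ge\omega$, the second sum in $e^k$ has expected norm at most $\frac CM\sqrt{8|\mathcal I|}\le3b$. In both cases, then,
$$\mathbb E\|e^k\|\le73(\nu-1/K)C+3b.\tag{6}$$

**Step 4) Descent.** On $\mathcal B(D)$ the function $f$ is smooth with constant $\bar L(D)\le(C+b)/D$. For any vectors $u,v$ we have $\langle u,v/\|v\|\rangle\ge\|u\|-2\|u-v\|$. Hence
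$$f(x^{k+1})\le f(x^k)-\eta\|\nabla f(x^k)\|+2\eta\|\hat v^k-\nabla f(x^k)\|+\frac{(C+b)\eta^2}{2D}.$$
Sum over $0\le k<K$, divide by $\eta K=D/2$, and insert (5) and (6):
$$\mathbb E\|\nabla f(\hat x)\|\le\frac{2F}D+146\Big(\nu-\frac1K\Big)C+16b+\frac{C+b}{4K}+\mathbb I_{T>1}\frac{2\gamma C^2}D.$$
The theorem follows from (3). ∎

### B.2 Proofs of the Corollaries

*Corollary 1.* Take $\nu=\nu_K$ and $D=\sqrt{F/(L\nu)}$. Then use $\operatorname{Top}_\nu(V(D))=\operatorname{Top}_\nu(G)+LD$ and $\nu_K\le\kappa/K$. ∎

*Corollary 2.* We use the following result of Bun and Steinke (2016). An adaptive composition of Gaussian mechanisms with sensitivities $\Delta_j$ and coordinate variances $s_j^2$ is $(\zeta+2\sqrt{\zeta\Lambda},\,\delta/2)$-DP, where $\zeta=\sum_j\Delta_j^2/(2s_j^2)$. The first parameter is at most $\epsilon$ when $\zeta\le\epsilon^2/(8\Lambda)$. We condition on the cohorts, which do not depend on the data.

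(a) The memory $v_i^{k-1}$ is a function of earlier messages. So, given the transcript, each message of client $i$ has sensitivity at most $2$, and the other messages do not depend on its data. By Chernoff's bound, client $i$ sends at most $4pK+\Lambda\le5pK$ messages, except with probability $\delta/2$. Then $\zeta\le10\,dpK/\sigma^2=\epsilon^2/(8\Lambda)$. Substitution gives $\nu_K\le11\sqrt M\rho$.

(b) For $a=0$, the vector $y_i^k$ depends only on the data of client $i$ and on earlier cohort sums. By Hoeffding's inequality, every cohort has at least $M/4$ members, except with probability $2Ke^{-M/8}\le\delta/2$. Each sum then has sensitivity at most $2$ and coordinate variance at least $M\sigma^2/(4d)$. Thus $\zeta\le16\,dK/(M\sigma^2)=\epsilon^2/(8\Lambda)$. Since $\omega\le1+2\sigma^2$, Theorem 1(i) applies with $\nu=19\rho$. ∎

*Corollary 3.* The hypotheses give $M\ge\sqrt{d\Lambda}\ge200\Lambda$ and $K:=\lceil1/\rho\rceil\le M\le\delta^{-1/2}$. So Corollary 2(b) applies. Use it or return $x^0$, whichever has the smaller bound. The lower bound is Theorem 2(a). ∎

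## Appendix C. Lower Bounds

### C.1 Key Lemmas

The first lemma embeds mean estimation into $\mathcal F$. Its losses are affine near $x^0$, so they fit every profile.

**Lemma 3.** *Fix $D>0$ and put $s=\frac17\min\{\bar G,\,D\bar L(D),\,F/D\}$. Let either $w_i=G_i/24$ for all $i$, or $w_i=DL_i(D)/24$ for all $i$. There are a map $A:\mathbb R^d\to\mathbb R^d$ and losses $f_i$, each depending only on a vector $u_i$ with $\|u_i\|\le w_i$, with the following property. If $\|\bar u\|\le s/10$, then the problem is in $\mathcal F$ and*
$$\|\nabla f(x)\|\ge\|A(x)-\bar u\|\quad\text{for all }x.$$

*Proof.* Take $x^0=0$ and write $y=x/D-4e_1$. Let $Q$ be the convex hull of the unit ball and the point $-2e_1$. Define
$$H(x)=D\max_{q\in Q}\big(\langle q,y\rangle-\tfrac12\|q\|^2\big).$$
Then $\nabla H(x)$ is the projection of $y$ onto $Q$, so it is $(1/D)$-Lipschitz. It equals $y$ when $\|y\|\le1$, and has norm at least $1$ otherwise. Also $H(x)\ge D(\|y\|-\frac12)$.

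For $x\in\mathcal B(D)$, the vector $\zeta=y+2e_1$ satisfies $\zeta_1\le-1$ and $\|\zeta\|\le|\zeta_1|+1\le-2\zeta_1$. So $\zeta$ lies in the normal cone of $Q$ at $-2e_1$. Hence $\nabla H=-2e_1$ on $\mathcal B(D)$, and $H(0)=6D$.

For the first choice of $w$, let $\chi\equiv1$. For the second, let $\chi$ be a piecewise quadratic $C^1$ cutoff that decreases from $1$ on $[0,1]$ to $0$ on $[2,\infty)$, with $|\chi'|\le2$ and $|\chi''|\le4$. Put $P_u(x)=D\chi(\|y\|)\langle u,y\rangle$. In the first case $\nabla P_u=u$. In the second, $P_u$ vanishes on $\mathcal B(D)$, and the product rule shows that $\nabla P_u$ is bounded by $5\|u\|$ and is $(12\|u\|/D)$-Lipschitz. Set
$$f_i(x)=-2s\frac{G_i}{\bar G}\langle e_1,x\rangle+s\frac{L_i(D)}{\bar L(D)}\big(H(x)+2\langle e_1,x\rangle\big)+P_{u_i}(x).$$
Then $\|\nabla f_i(0)\|\le(\frac27+\frac1{24})G_i$. The gradient is constant on $\mathcal B(D)$ and globally Lipschitz with constant at most $(\frac17+\frac12)L_i(D)$. Since $L_i$ is nondecreasing, $f_i$ has the required profile.

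The average loss is $f=sH+P_{\bar u}$. If $\|\bar u\|\le s/10$, then $f(0)\le6.4\,sD$ and $f\ge-sD/2$, so the gap is at most $7sD\le F$.

For $\|y\|\le1$ we have $\nabla f(x)=sy+\bar u$, and we put $A(x)=-sy$. For $\|y\|>1$ we have $\|\nabla f(x)\|\ge s-5\|\bar u\|\ge\|\bar u\|$, and we put $A(x)=0$. ∎

The second lemma bounds the error of mean estimation.

**Lemma 4.** *Let $r,w_1,\dots,w_M>0$, and let client $i$ hold $u_i\in\mathbb R^d$. Consider a method from either class of Theorem 2, with output $\hat u$. In class (b), assume that all $w_i$ are equal. Then some input with $\|u_i\|\le w_i$ and $\|\bar u\|\le r$ has*
$$\mathbb E\|\hat u-\bar u\|\gtrsim\min\{r,\ \nu\operatorname{Top}_\nu(w)\}.$$

*Proof.* For $b\ge1$, let $\theta\in[-1,1]^d$ have independent coordinates with density proportional to $(1-t^2)^{b-1}$. Then $\mathbb E\theta_j^2=\frac1{2b+1}$ and $\mathbb E\theta_j^4\le3(\mathbb E\theta_j^2)^2$. Given $\theta$, draw $X_1,\dots,X_n\in\{\pm1\}^d$ independently, with independent coordinates and mean $\theta$. Let $\bar X$ be their average.

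Beta conjugacy gives $\mathbb E[\theta\mid X]=n\bar X/(n+2b)$. Hence every bounded $\hat Y$ computed from $X$ and independent randomness satisfies
$$\mathbb E\langle\hat Y,\bar X\rangle=\frac{n+2b}{2bn}\sum_{g=1}^n\mathbb E\langle\hat Y,X_g-\theta\rangle.\tag{7}$$

**Case (a).** The hypotheses imply $M\ge200\Lambda$, and hence $\Lambda\ge2$. Take $b=1$, $t=\lfloor\Lambda/(2\epsilon)\rfloor$ and $n=\lfloor\sqrt{d/\Lambda}/200\rfloor$. Then $\rho M/1600\le nt\le\rho M/400$.

Split the $nt$ clients with the largest $w_i$ into $n$ groups of size $t$. A client in group $g$ receives $u_i=c\,w_iX_g/\sqrt d$, and all other clients receive $0$. Let $W$ be the sum of $c\,w_i/M$ over the selected clients, and take the largest $c\le1$ for which $W\le r$. Then
$$W\ge\min\{r,\ \rho\operatorname{Top}_\rho(w)/1600\},\qquad\bar u=WY/\sqrt d,$$
where $Y$ is a fixed convex combination of the $X_g$. In particular $\|\bar u\|\le r$. Let $\hat Y$ be the projection of $\sqrt d\,\hat u/W$ onto $[-1,1]^d$.

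Fix $g$ and a sign, and put $Z=\pm\langle\hat Y,X_g-\theta\rangle$. Define $Z'$ in the same way, but compute $\hat Y$ from data in which $X_g$ is replaced by an independent copy given $\theta$. Hoeffding's inequality gives $\Pr(Z'>z)\le e^{-z^2/(2d)}$. Group privacy for $t$ clients then gives
$$\Pr(Z>z)\le e^{t\epsilon}\Pr(Z'>z)+te^{t\epsilon}\delta\le e^{\Lambda/2-z^2/(2d)}+t\sqrt{2\delta}.$$
Since $Z\le2d$, integration from $\sqrt{d\Lambda}$ to $2d$ yields
$$\mathbb EZ\le\sqrt{d\Lambda}+\sqrt{\pi d/2}+2dt\sqrt{2\delta}\le\mu:=2\sqrt{d\Lambda}+3dt\sqrt\delta.$$
Our choices ensure $n\mu\le\frac d{100}+\frac{3d}{400}\le\frac d{50}$.

By (7), $\mathbb E\langle\hat Y,\bar X\rangle\le\frac32n\mu$. Both $Y-\theta$ and $\bar X-\theta$ are convex combinations of the $X_g-\theta$. Therefore $\mathbb E\langle\hat Y,Y\rangle\le\frac32n\mu+2\mu\le0.07d$. On the other hand, $\|Y\|\le\sqrt d$ and $\mathbb E\|Y\|^2\ge\mathbb E\|\theta\|^2=d/3$. So
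$$\sqrt d\,\mathbb E\|Y-\hat Y\|\ge\mathbb E\langle Y-\hat Y,Y\rangle\ge d/4.$$
Hence some input has $\mathbb E\|\hat u-\bar u\|\ge W/4$.

**Case (b).** Take $n=M$ and $b=\max\{1,\,3072\,pMK/\sigma^2\}$, so that $2b\le M$. Put $\tau^2=\mathbb E\|\bar X\|^2\ge d/(3b)$ and $Y=\bar X/\tau$. Give client $i$ the vector $u_i=\lambda X_i/\tau$, where
$$\lambda=\min\{r/4,\ w_1\tau/\sqrt d\}\ge\min\{r/4,\ \nu w_1/96\}.$$
This input is admissible whenever $\|Y\|\le4$. Let $\hat Y$ be the projection of $\hat u/\lambda$ onto the ball of radius $4$.

Let $\Pi$ consist of the server's randomness, the cohorts and all messages, and put $m_i=\mathbb E[X_i-\theta\mid\theta,\Pi]$. Each message depends only on its sender's input, its sender's randomness and the earlier transcript. The likelihood of $\Pi$ therefore factorizes over clients, and the $X_i$ remain independent given $(\theta,\Pi)$. It follows that, for $i\ne j$,
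$$\mathbb E\langle m_i,m_j\rangle=\mathbb E\langle X_i-\theta,X_j-\theta\rangle=0.$$

Given $\theta$, the vector $X_i-\theta$ is $1$-sub-Gaussian. The Donsker–Varadhan inequality then gives $\mathbb E\|m_i\|^2\le2I(X_i;\Pi\mid\theta)$. Given the inputs and the past, each message has KL divergence at most $d/(2\sigma^2)$ from pure noise, and there are $pMK$ messages on average. By independence of the $X_i$ given $\theta$ and the chain rule,
$$\mathbb E\Big\|\sum_im_i\Big\|^2\le2I(X;\Pi\mid\theta)\le\frac{pMKd}{\sigma^2}\le\frac{bd}{3072}.$$
Now (7) and the Cauchy–Schwarz inequality give $\mathbb E\langle\hat Y,Y\rangle\le\frac4{b\tau}\sqrt{bd/3072}\le\frac18$.

We also have $\mathbb E\|Y\|^4\le3$. To see this, fix a coordinate. Each moment $\mathbb E[X_iX_jX_kX_l]$ is at most the sum, over the three pairings, of the products of covariances. For distinct indices this is the fourth-moment bound on $\theta$. If two indices coincide, the moment equals one of the three nonnegative products. So each coordinate of $\bar X$ has kurtosis at most $3$, and Minkowski's inequality gives the claim.

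On the event $\|Y\|>4$ we have $\langle Y-\hat Y,Y\rangle\le2\|Y\|^2\le\|Y\|^4/8$. Therefore
$$4\,\mathbb E\big[\|Y-\hat Y\|\,\mathbb I_{\|Y\|\le4}\big]\ge\mathbb E\big[\langle Y-\hat Y,Y\rangle\,\mathbb I_{\|Y\|\le4}\big]\ge1-\tfrac18-\tfrac38=\tfrac12.$$
Hence some admissible input has $\mathbb E\|\hat u-\bar u\|\ge\lambda/8$. ∎

### C.2 Proof of Theorem 2

Run the method on the losses of Lemma 3 and return $\hat u=A(\hat x)$. Since $f_i$ depends only on $u_i$, this is a mean estimator in the same class. By Lemma 4 with $r=s/10$, the worst-case error $\mathcal R$ of the method over $\mathcal F$ satisfies
$$\mathcal R\gtrsim\min\{s,\ \nu\operatorname{Top}_\nu(w)\}.$$
We apply this at two radii, which exist because the $L_i$ are continuous, positive and nondecreasing.

**Step 1) Initial gradients.** Let $D_0$ solve $F/D_0=D_0\bar L(D_0)$, and take $w=G/24$. Then $7s=\min\{\bar G,F/D_0\}\ge\mathcal E_0/2$. Hence
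$$\mathcal R\gtrsim\min\{\mathcal E_0,\ \nu\operatorname{Top}_\nu(G)\}.$$

**Step 2) Curvature.** Let $D_1$ solve $F/D_1=\nu D_1\operatorname{Top}_\nu(L(D_1))$, and take $w=D_1L(D_1)/24$. Since $\nu\le1$, we have $F/D_1\le D_1\bar L(D_1)$, so $7s=\min\{\bar G,F/D_1\}$. Hence
$$\mathcal R\gtrsim\min\{\bar G,\ F/D_1\}\ge\min\{\mathcal E_0,\ F/D_1\}.$$

By subadditivity, $\mathcal E(\nu)\le2F/D_1+\nu\operatorname{Top}_\nu(G)$. The larger of the two lower bounds therefore proves the theorem. ∎
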